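# An Addition Law for the Efficiency of Quadratic Decorrelated Inference Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic decorrelated inference function (QDIF) for high-dimensional longitudinal data decorrelates one quasi-score for each of $K$ basis matrices and then combines the scores. We ask how much each basis matrix is worth. We measure a set of bases by the smallest correlation, over all covariate distributions, between the QDIF estimator and an efficient estimator. We first prove that Fisher's $z$-transform of this correlation is subadditive over arbitrary positive definite bases. Consequently, QDIF is efficient for every design only if one basis is already proportional to the true inverse correlation matrix; spanning that matrix is not enough. We then show that the transform is exactly additive for equal correlation, and asymptotically additive for long AR(1) series. This extends the Kantorovich bound from one working matrix to $K$, and gives the exact minimax bases and efficiency for equal correlation. For a correlation model with $p$ parameters, efficiency $1-\varepsilon$ requires, and is achieved by, order $\{\log(1/\varepsilon)\}^p$ bases. Finally, we show that a regularized Wald test attains these guarantees in the high-dimensional linear model.

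*Key words and phrases.* Asymptotic efficiency, Kantorovich inequality, longitudinal data, quadratic inference function, Zolotarev number.

## 1. Introduction

The efficiency of a generalized estimating equation (GEE) depends on its working correlation matrix (Liang and Zeger (1986)). The quadratic inference function (QIF) of Qu, Lindsay and Li (2000) avoids estimating this matrix by combining the quasi-scores of known basis matrices $T_1,\dots,T_K$. QIF depends on the bases only through their span, and it is efficient whenever the span contains the inverse of the true correlation matrix $R$.

When the covariates outnumber the subjects, QIF is not defined. Fang, Ning and Li (2020) overcame this by removing the nuisance parameter from each of the $K$ quasi-scores separately, in the manner of Ning and Liu (2017), before combining them. Their Corollary 2.10 shows that the resulting QDIF estimator is efficient if the span contains $R^{-1}$ and the covariates satisfy a further condition, their (2.17). That condition makes all $K$ decorrelation vectors equal. It fails as soon as the covariate of interest has different between-subject and within-subject regressions on the other covariates.

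Without the condition, QDIF is no longer a function of the span. Adding $\lambda I$ to a basis matrix, which the authors suggest in order to make it positive definite, changes the estimator. So does adding a basis matrix that is a linear combination of the others. It is therefore natural to ask what a given set of bases guarantees, and how the bases should be chosen.

In this paper we answer these questions through an addition law. Let $e(R,\mathcal T)$ be the worst-case efficiency of QDIF with the set of bases $\mathcal T$, and let $\zeta=\operatorname{artanh}\sqrt e$. We prove that
$$
\zeta(R,\mathcal T_1\cup\mathcal T_2)\le \zeta(R,\mathcal T_1)+\zeta(R,\mathcal T_2)
$$
for all $R$ and all finite sets of positive definite bases. For distinct equal-correlation working matrices, and an equal-correlation $R$, the inequality is an identity.

The effect is large. Consider five visits with a common correlation in $[0,0.9]$. The two standard bases for this model guarantee less than 29% efficiency, whatever the shift $\lambda$. Two other bases with the same span guarantee 96%, and no pair of positive definite matrices does better.

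For one working matrix, the worst-case efficiency is given by the Kantorovich inequality (Watson (1955), Bloomfield and Watson (1975), Knott (1975)). For several matrices, the closest work is in numerical analysis, because QDIF turns out to be a reduced basis approximation. For linear matrix pencils, exponential convergence, error bounds by Blaschke products and the use of Zolotarev's points are known (Maday, Patera and Turinici (2002), Druskin, Knizhnerman and Zaslavsky (2009), Beckermann and Reichel (2009), Beckermann (2011)). Our efficiency guarantee for equal correlation is a version of those bounds.

Our main contribution is the converse, which applies to arbitrary, possibly noncommuting, bases and hence gives optimality among all of them. We also extend the guarantee, with no loss in the constant, to nonlinear families such as AR(1), and obtain matching rates for models with several parameters. The proofs borrow the cascade connection and the Cayley transform from network theory (Darlington (1939)). Similar devices are used to bound effective conductivities (Milton (2002)).

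Another route to efficiency is to estimate the weights before removing the nuisance parameter (Xia and Shojaie (2022), Young and Shah (2024), Zhou and Zhang (2026)). Our impossibility results concern prespecified bases and do not apply to those methods.

*Paper organization.* Section 2 states the addition law. Section 3 treats the optimal choice of bases and inference in high dimensions. Section 4 evaluates the formulas, and Section 5 contains the proofs.

*Notation.* For random vectors in $\mathbb R^m$, let $\langle f,h\rangle=\mathbb E(f^Th)$, $\langle f,h\rangle_R=\langle f,Rh\rangle$ and $\|f\|_R^2=\langle f,f\rangle_R$. Orthogonality refers to $\langle\cdot,\cdot\rangle$ unless stated otherwise. For a matrix with positive eigenvalues, $\kappa(\cdot)$ is the ratio of the largest to the smallest. The symbol $\propto$ means equality up to a positive factor. A sign is a uniform random variable on $\{-1,1\}$. For $\tau,\tau'>0$, put
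$$
\ell(\tau,\tau')=\log\frac{\tau+\tau'}{|\tau-\tau'|}\in(0,\infty].
$$

## 2. Efficiency under arbitrary basis matrices

A subject has a response $Y\in\mathbb R^m$, $m\ge2$, and covariates $X=(Z,U)\in\mathbb R^{m\times d}$, with coefficients $\beta^*=(\theta^*,\gamma^{*T})^T$. The parameter of interest $\theta^*$ is scalar; vectors are discussed after Corollary 2.5. We assume a generalized linear model with canonical link for $\mathbb E(Y\mid X)$, and $\operatorname{Cov}(Y\mid X)=A^{1/2}RA^{1/2}$. Here $A$ is the diagonal matrix of variance functions and $R$ is positive definite.

The quantities below involve $X$ only through $A^{1/2}X$, so we absorb $A^{1/2}$ into $X$. A *design* is a distribution of $X$, with any $d\ge1$, for which $\mathbb E(X^TX)$ is finite and nonsingular. Every design occurs in the linear model, where $A=I$.

### 2.1. QDIF as a projection

Let $\mathcal N$ be the space of linear combinations, with constant coefficients, of the columns of $U$. For a positive definite $T$ and a square integrable random vector $f$, define
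$$
h_T(f)=T\{f-UW_T(f)\},\qquad W_T(f)=\{\mathbb E(U^TTU)\}^{-1}\mathbb E(U^TTf).
$$
Equivalently, $h=h_T(f)$ is the unique random vector with
$$
h\perp\mathcal N\quad\text{and}\quad T^{-1}h-f\in\mathcal N. \tag{2.1}
$$
The symmetric bilinear form $\Phi_T(f,f')=\langle h_T(f),f'\rangle$ is the $T$-weighted partial covariance given $U$.

Let $\mathcal T=\{T_1,\dots,T_K\}$ be a set of positive definite bases. Write $W_k=W_{T_k}(Z)$, $h_k=h_{T_k}(Z)$ and $h_0=h_{R^{-1}}(Z)$. The $k$th decorrelated quasi-score is $h_k^TA^{-1/2}\{Y-\mathbb E(Y\mid X)\}$. Theorem 2.8 of Fang, Ning and Li (2020) states that, under their regularity and sparsity conditions, the QDIF estimator is asymptotically normal with variance $1/(nJ)$, where
$$
J=\mathbf g^T\mathbf C^{-1}\mathbf g,\qquad \mathbf g_k=\langle h_k,Z\rangle,\qquad \mathbf C_{jk}=\langle h_j,h_k\rangle_R .
$$
If $\mathbf C$ is singular, we use its generalized inverse. The semiparametric information bound is $J^*=\|h_0\|_R^2$ (Chamberlain (1987)).

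By (2.1), $\langle h,Z\rangle=\langle h,h_0\rangle_R$ for every $h\perp\mathcal N$. Let $\Pi$ be the $R$-orthogonal projection onto $\mathcal S=\operatorname{span}(h_1,\dots,h_K)$. Then
$$
J=\max_{h\in\mathcal S}\{2\langle h,Z\rangle-\|h\|_R^2\}=\|\Pi h_0\|_R^2. \tag{2.2}
$$
Thus $r=(J/J^*)^{1/2}\in(0,1]$ is the asymptotic correlation between QDIF and an efficient estimator, and $r^2$ is the Pitman efficiency of the Wald test. Rescaling $Z$, $R$ or any $T_k$ leaves $r$ unchanged, and adding a basis cannot decrease it.

**Definition 1.** The *guaranteed efficiency* $e(R,\mathcal T)$ is the infimum of $r^2$ over all designs. We write $\zeta(R,\mathcal T)=\operatorname{artanh}\sqrt{e(R,\mathcal T)}\in[0,\infty]$.

We first note that, for nondegenerate designs, a common decorrelation vector is necessary for efficiency.

**Proposition 2.1.** *Suppose that $T_1,\dots,T_K$ are linearly independent, that $R^{-1}=\sum_ka_kT_k$, and that the $md$ entries of $X$ are linearly independent random variables. Then $r=1$ if and only if all $W_k$ with $a_k\ne0$ coincide.*

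Although $d$ is unrestricted, the guaranteed efficiency can be computed by a small semidefinite program. The reduction to Gram matrices is in the spirit of Drori and Teboulle (2014). Let $\mathcal G$ be the set of positive semidefinite matrices $G=(G_{jk})_{j,k=0}^K$, with $m\times m$ blocks, such that
$$
\operatorname{tr}(RG_{00})=1,\qquad \operatorname{tr}(T_k^{-1}G_{jk})=\operatorname{tr}(RG_{j0})\quad(0\le j\le K,\ 1\le k\le K). \tag{2.3}
$$
For $1\le j,k\le K$, put $\mathbf g(G)_k=\operatorname{tr}(RG_{k0})$ and $\mathbf C(G)_{jk}=\operatorname{tr}(RG_{jk})$.

**Proposition 2.2.** *The set $\mathcal G$ is compact and contains $(\mathbb Eh_jh_k^T/J^*)_{j,k}$ for every design. Moreover,*
$$
e(R,\mathcal T)=\min\left\{t:\ G\in\mathcal G,\ \begin{pmatrix}t&\mathbf g(G)^T\\ \mathbf g(G)&\mathbf C(G)\end{pmatrix}\succeq0\right\}.
$$

### 2.2. The addition law

Let $\kappa_k=\kappa(T_kR)$. The Kantorovich bound states that $e(R,\{T_k\})=4\kappa_k/(1+\kappa_k)^2$, or equivalently $\zeta(R,\{T_k\})=\ell(\sqrt{\kappa_k},1)$. Our main theorem limits what can be gained by combining bases.

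**Theorem 2.3.** *Let $R$ and all bases be arbitrary positive definite matrices.*

(a) *For any nonempty finite sets $\mathcal T_1$ and $\mathcal T_2$,*
$$
\zeta(R,\mathcal T_1\cup\mathcal T_2)\le\zeta(R,\mathcal T_1)+\zeta(R,\mathcal T_2).
$$

(b) *There is a bounded design with at most $K-1$ nuisance covariates for which $\operatorname{artanh}r\le\sum_k\ell(\sqrt{\kappa_k},1)$. In particular,*
$$
e(R,\mathcal T)\le\left(\frac{1-B^2}{1+B^2}\right)^2,\qquad B=\prod_{k=1}^K\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1}. \tag{2.4}
$$

(c) *We have $e(R,\mathcal T)=1$ if and only if $T_k\propto R^{-1}$ for some $k$.*

The designs in part (b) are compatible with the conditions of Fang, Ning and Li (2020). Appending columns of independent signs makes $d$ as large as desired, changes no $h_k$, and leaves each $W_k$ with at most $K-1$ nonzero entries. If the bases are linearly independent, adding $\varepsilon$ times a new vector of independent signs to $Z$ makes $\mathbf C$ nonsingular. By (2.2), this raises $J$ by at most $\varepsilon^2\operatorname{tr}R^{-1}$, and it raises $J^*$ by exactly that amount. The loss therefore occurs with bounded covariates, sparse decorrelation vectors and eigenvalues bounded uniformly in $d$.

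We next give a bound in the other direction. Let $\mathcal P$ be the class of complex symmetric matrices with positive definite real part.

**Theorem 2.4.** *Let $V$ be a holomorphic map from the open right half-plane into $\mathcal P$. Suppose that $R\propto V(\tau)$ and $T_k^{-1}\propto V(\tau_k)$, where $\tau>0$ and $\tau_1,\dots,\tau_K>0$ are distinct. Then*
$$
\zeta(R,\mathcal T)\ge\sum_{k=1}^K\ell(\tau,\tau_k).
$$

The two theorems meet in the most common correlation models.

**Corollary 2.5.** *Let $R=R_\rho$ and $T_k\propto R_{\rho_k}^{-1}$, with $\rho_1,\dots,\rho_K$ distinct.*

(a) *For the equal-correlation model $R_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$, put $\tau(\rho)=[\{1+(m-1)\rho\}/(1-\rho)]^{1/2}$. Then equality holds in (2.4), and*
$$
\zeta(R,\mathcal T)=\sum_{k=1}^K\zeta(R,\{T_k\})=\sum_{k=1}^K\ell\{\tau(\rho),\tau(\rho_k)\}. \tag{2.5}
$$

(b) *For the AR(1) model $R_\rho=(\rho^{|j-l|})_{j,l}$, put $\tau(\rho)=(1+\rho)/(1-\rho)$. Then, for every $m$,*
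$$
\zeta(R,\mathcal T)\ge\sum_{k=1}^K\ell\{\tau(\rho),\tau(\rho_k)\}=\sum_{k=1}^K\log\left|\frac{1-\rho\rho_k}{\rho-\rho_k}\right|,
$$
*and the left side converges to the right side as $m\to\infty$.*

We make three comments. First, the bases in part (a) span a space of dimension at most two. A third basis is useless for QIF, but it contributes its full term to (2.5).

Second, the number $K-1$ in Theorem 2.3(b) cannot be reduced. Let $P=\mathbf 1\mathbf 1^T/m$ and $T=I-P+\lambda P$. With $q$ nuisance covariates, $\det\{\mathbb E(U^TTU)\}h_T(Z)$ is a polynomial in $\lambda$ of degree at most $q+1$. If $q\le K-2$, Lagrange interpolation gives $h_0\in\mathcal S$ in part (a), so $r=1$. One more covariate permits the entire worst-case loss.

Third, the guarantees hold for a parameter of interest of any dimension, as the matrix inequality $J\succeq e(R,\mathcal T)J^*$. Indeed, $b^TJb$ is the maximum in (2.2) for the covariate $Zb$, taken over a space that contains every $h_{T_k}(Zb)$.

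## 3. Optimal choice of basis matrices

### 3.1. Minimax efficiency

Suppose that $R$ is known only to lie in a set $\mathcal R$. The best guarantee available from $K$ bases is
$$
e_K(\mathcal R)=\sup_{T_1,\dots,T_K\succ0}\ \inf_{R\in\mathcal R}e(R,\mathcal T).
$$
The bases in this supremum need not have the structure of $\mathcal R$. For $L>1$, define
$$
\Delta_K(L)=\min_{t_1,\dots,t_K>0}\ \max_{1\le t\le L}\ \prod_{k=1}^K\left(\frac{t-t_k}{t+t_k}\right)^2,\qquad E_K(L)=\left\{\frac{1-\Delta_K(L)}{1+\Delta_K(L)}\right\}^2 .
$$
We use Zolotarev's solution of this extremal problem; see Akhiezer (1990) and Section 3 of Beckermann and Townsend (2017). The minimum is attained at the distinct points
$$
t_k^*=L\operatorname{dn}\{(2k-1)\mathcal K/(2K)\}\in(1,L),
$$
where the Jacobi function $\operatorname{dn}$ and the complete elliptic integral $\mathcal K$ have modulus $(1-L^{-2})^{1/2}$. With $\mu$ the Grötzsch ring function,
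$$
\mu\{\Delta_K(L)\}=\frac{\pi^2K}{\mu(1/L)},\qquad \Delta_K(L)\le4\exp\left\{-\frac{\pi^2K}{\log(4L)}\right\}. \tag{3.1}
$$

**Theorem 3.1.** (a) *If $\mathcal R$ is connected and contains $R_1,R_2$ with $\kappa(R_1^{-1}R_2)\ge L^2$, then $e_K(\mathcal R)\le E_K(L)$.*

(b) *Let $\mathcal R=\{R_\rho:\rho_-\le\rho\le\rho_+\}$ be an equal-correlation model with $\rho_-<\rho_+$, and let $L=\tau(\rho_+)/\tau(\rho_-)$. Then $e_K(\mathcal R)=E_K(L)$. This value is attained by $T_k=R_{\rho_k}^{-1}$ with $\tau(\rho_k)=\tau(\rho_-)t_k^*$.*

(c) *For the AR(1) model, the same prescription with $\tau(\rho)=(1+\rho)/(1-\rho)$ guarantees $E_K(L)$ for every $m$. Moreover, $e_K(\mathcal R)\to E_K(L)$ as $m\to\infty$.*

By parts (a) and (b), equal correlation is the easiest connected model with a given maximal value of $\kappa(R_1^{-1}R_2)$. By (3.1), its minimax loss decays geometrically in $K$. The next theorem shows that geometric decay is confined to models with one parameter.

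**Theorem 3.2.** *Let $\mathcal A\subset\mathbb R^p$ be compact. Let $a\mapsto R(a)$ be a real analytic map from a neighborhood of $\mathcal A$ into the positive definite correlation matrices, whose Jacobian has rank $p$ at some interior point of $\mathcal A$. Then, for $\mathcal R=\{R(a):a\in\mathcal A\}$, there are constants $c,c'>0$ such that, for all large $K$,*
$$
\exp(-c'K^{1/p})\le1-e_K(\mathcal R)\le\exp(-cK^{1/p}).
$$

The upper bound is the usual rate of tensor interpolation (Babuška, Nobile and Tempone (2007)). The lower bound shows that no choice of bases improves on it. Thus order $\{\log(1/\varepsilon)\}^p$ bases are necessary and sufficient for efficiency $1-\varepsilon$. For unstructured correlation, $p=m(m-1)/2$. In contrast, QIF in fixed dimension is exactly efficient with $m(m+1)/2$ bases.

### 3.2. Inference in high dimensions

For $K\ge3$, the bases of Theorem 3.1(b) are linearly dependent, and $\mathbf C$ can be singular. This case is excluded by Assumption 2.5 of Fang, Ning and Li (2020). We show for the linear model $Y_i=X_i\beta^*+\epsilon_i$, $i=1,\dots,n$, that a small ridge term removes the difficulty.

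Let $\widehat\beta=(\widehat\theta,\widehat\gamma^T)^T$ be an initial estimator, and let
$$
\widehat W_k\in\operatorname*{argmin}_W\ \frac1n\sum_{i=1}^n(Z_i-U_iW)^TT_k(Z_i-U_iW)+\lambda'\|W\|_1 .
$$
With $\widehat h_{ik}=T_k(Z_i-U_i\widehat W_k)$ and $\widehat\epsilon_i=Y_i-X_i\widehat\beta$, define
$$
\widehat{\mathbf S}_k=\frac1n\sum_i\widehat h_{ik}^T(Y_i-U_i\widehat\gamma),\quad
\widehat{\mathbf g}_k=\frac1n\sum_i\widehat h_{ik}^TZ_i,\quad
\widehat{\mathbf C}_{jk}=\frac1n\sum_i(\widehat h_{ij}^T\widehat\epsilon_i)(\widehat h_{ik}^T\widehat\epsilon_i).
$$
For $\omega_n>0$, put $\widehat a=(\widehat{\mathbf C}+\omega_nI)^{-1}\widehat{\mathbf g}$. The regularized QDIF estimator and its variance estimator are
$$
\widetilde\theta=\frac{\widehat a^T\widehat{\mathbf S}}{\widehat a^T\widehat{\mathbf g}},\qquad \widehat\sigma^2=\frac{\widehat a^T\widehat{\mathbf C}\widehat a}{(\widehat a^T\widehat{\mathbf g})^2}.
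$$

**Assumption 3.3.** The subjects are i.i.d., with a design that may change with $n$, while $m$, $R$ and $\mathcal T$ are fixed. Uniformly in $n$, the entries of $X$ and $UW_k$ are bounded, the errors are subexponential, and $\lambda_{\min}\{\mathbb E(X^TX)\}$ is bounded away from zero. In addition, $d\ge2$, $\log d=o(n)$, $\lambda'\asymp\sqrt{\log d/n}$, and
$$
\|\widehat\beta-\beta^*\|_1+\max_k\|\widehat W_k-W_k\|_1=O_{\mathbb P}(\delta_n).
$$

**Theorem 3.4.** *Let Assumption 3.3 hold and put $\eta_n=\delta_n\sqrt{\log d}+n^{-1/2}$. If $\omega_n\to0$ and $\eta_n=o(\omega_n^{3/2})$, then $\sqrt n(\widetilde\theta-\theta^*)/\widehat\sigma$ converges weakly to $N(0,1)$. Moreover, $\widehat\sigma/\sigma_n\to1$ in probability for a deterministic sequence $\sigma_n$ satisfying*
$$
\liminf_{n\to\infty}\ (\sigma_n^2J^*)^{-1}\ge e(R,\mathcal T).
$$

If $\beta^*$ and the $W_k$ have at most $s$ nonzero entries, the usual Lasso rate is $\delta_n=s\sqrt{\log d/n}$. The choice $\omega_n=(\log n)^{-2/3}$ then requires $s\log d\log n=o(\sqrt n)$, which is the sparsity condition of Fang, Ning and Li (2020).

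One reason to combine scores rather than estimate $\rho$ is that QIF is as efficient as every GEE in its span, even when the correlation model is wrong. Well-chosen bases restore this property approximately.

**Proposition 3.5.** *Suppose that the standardized errors have conditional covariance $\Sigma(X)$ instead of $R$, with $c_1R\preceq\Sigma(X)\preceq c_2R$ and $c_1>0$. Let $\sigma(h)=\{\mathbb E\,h^T\Sigma(X)h\}^{1/2}/|\langle h,Z\rangle|$ be the sandwich standard deviation. Then*
$$
\min_{h\in\mathcal S}\sigma(h)\le\left\{1+\frac{\sqrt{c_2/c_1}}{\sinh\zeta(R,\mathcal T)}\right\}\sigma(h_0).
$$

The left side corresponds to QDIF, and $\sigma(h_0)$ to the decorrelated GEE with working correlation $R$. With the bases of Theorem 3.1, the factor in braces tends to one geometrically in $K$, simultaneously for all working correlations in $\mathcal R$.

## 4. Numerical illustration

All values in this section come from (2.4), (2.5) and (3.1); no simulation is involved. We take $m=5$ and equal correlation.

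The standard bases are $I$ and $\widetilde T_2+\lambda I$, where $\widetilde T_2=\mathbf 1\mathbf 1^T-I$ and $\lambda>1$. The second is proportional to the inverse of an equal-correlation matrix with the *negative* parameter $-1/(\lambda+m-2)$. When $\rho>0$, it therefore contributes less to (2.5) than the identity does. The minimax pair for $0\le\rho\le0.9$ has the same span and uses $\rho_1\approx0.142$ and $\rho_2\approx0.828$.

**Table 1.** *Guaranteed efficiency under equal correlation, $m=5$*

| Bases | $\rho=0$ | $0.25$ | $0.5$ | $0.75$ | $0.9$ |
|---|---|---|---|---|---|
| $I$ | 1 | 0.793 | 0.490 | 0.221 | 0.083 |
| $I,\ \widetilde T_2+2I$ | 1 | 0.920 | 0.697 | 0.377 | 0.156 |
| Minimax pair | 0.961 | 0.991 | 0.961 | 0.988 | 0.961 |

At $\rho=0.9$, no value of $\lambda$ lifts the second row above $0.284$. Fang, Ning and Li (2020) also use shifts of two further matrices, with ones on the first off-diagonals and in the two diagonal corners. Rayleigh quotients at $\mathbf 1$ and $(0,1,-1,0,0)^T$ show that $\kappa_k\ge46$ for all four bases when $\rho=0.9$. By (2.4), the four together guarantee less than $0.69$.

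**Table 2.** *The value $E_K(L)$ for $0\le\rho\le0.9$*

| Model | $K=1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|
| Equal correlation, $m=5$ (exact minimax value) | 0.448 | 0.961 | 0.998 | 0.9999 |
| AR(1) (guaranteed for every $m$) | 0.190 | 0.846 | 0.983 | 0.998 |

## 5. Technical lemmas and proofs

### 5.1. Technical lemmas

The first lemma expresses the efficiency loss as a squared partial correlation that none of the bases detects. We abbreviate $\Phi_{R^{-1}}$ to $\Phi_0$.

**Lemma 5.1.** *If $\Phi_T(Z,Z')=0$ for all $T\in\mathcal T$, then*
$$
\Phi_0(Z,Z')^2\le(1-r^2)\,\Phi_0(Z,Z)\,\Phi_0(Z',Z').
$$
*If $r<1$, there is such a $Z'$, linear in $X$, with $\Phi_0(Z',Z')=1$ and $\Phi_0(Z,Z')=\{(1-r^2)J^*\}^{1/2}$. It is given by $Z'=Rv$, where $v=(h_0-\Pi h_0)/\|h_0-\Pi h_0\|_R$.*

**Proof.** Put $h'=h_{R^{-1}}(Z')$. By (2.1), we have $\Phi_{T_k}(Z,Z')=\langle h_k,h'\rangle_R$, $\Phi_0(Z,Z')=\langle h_0,h'\rangle_R$ and $\Phi_0(Z',Z')=\|h'\|_R^2$. The hypothesis says that $h'$ is $R$-orthogonal to $\mathcal S$, so $\langle h_0,h'\rangle_R=\langle h_0-\Pi h_0,h'\rangle_R$. Since $\|h_0-\Pi h_0\|_R^2=(1-r^2)J^*$, the inequality follows from Cauchy–Schwarz. For $Z'=Rv$, (2.1) gives $h'=v$, which proves the second claim. ∎

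The second lemma joins two designs through one new nuisance covariate.

**Lemma 5.2.** *For $i=1,2$, let the design $(Z_i,U_i)$ have $q_i$ nuisance covariates and correlation $r_i<1$ under $\mathcal T_i$. Then there is a design with $q_1+q_2+1$ nuisance covariates whose correlation under $\mathcal T_1\cup\mathcal T_2$ satisfies*
$$
r\le\frac{r_1+r_2}{1+r_1r_2}.
$$
*It is bounded if both given designs are bounded.*

**Proof.** Realize the two designs independently, and multiply the $i$th by an independent sign $\sigma_i$. This changes no inner product within a design. Let $\mathcal H_i$ be the space of products of $\sigma_i$ with square integrable vector functions of the original $i$th design. Then $\mathcal H_1\perp\mathcal H_2$, and both spaces are invariant under constant matrices. We use the indices 1 and 2 for quantities computed within each design.

Rescale $Z_1$ and $Z_2$ so that $J_1^*=1$ and $J_2^*=t:=r_1/r_2$. Let $v$ be given by Lemma 5.1 for the first design, and put $b=(1-r_1^2)^{1/2}$. Define
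$$
Z=Z_1,\qquad U=(U_1,\ U_2,\ Rv-Z_2).
$$
Projecting a linear relation among these columns onto $\mathcal H_2$, and then onto $\mathcal H_1$, shows that they are linearly independent. Thus $(Z,U)$ is a design.

For any positive definite $T$, the two conditions in (2.1) give
$$
h_T(Z)=h_T^{(1)}(Z_1-s_TRv)+s_Th_T^{(2)}(Z_2),\qquad
s_T=\frac{\Phi^{(1)}_T(Z_1,Rv)}{\Phi_T^{(1)}(Rv,Rv)+\Phi_T^{(2)}(Z_2,Z_2)}.
$$
For $T=R^{-1}$, we have $s_T=b/(1+t)$, and hence
$$
J^*=1-\frac{b^2}{1+t}.
$$

For $T\in\mathcal T_1$, Lemma 5.1 gives $s_T=0$. For $T\in\mathcal T_2$, the second summand of $h_T(Z)$ lies in $\mathcal S_2$. Therefore every $f\in\mathcal S$ has the form $f_1+f_2$, with $f_1\in\mathcal H_1$, $f_1\perp\mathcal N_1$ and $f_2\in\mathcal S_2$. Since $f$ is orthogonal to the new covariate,
$$
x:=\langle f_1,v\rangle_R=\langle f_2,Z_2\rangle .
$$
By (2.2) for the second design, $x^2\le r_2^2t\|f_2\|_R^2$. Also, $\|h_0^{(1)}-f_1\|_R\ge|b-x|$ because $\|v\|_R=1$. It follows that
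$$
\begin{aligned}
2\langle f,Z\rangle-\|f\|_R^2&=1-\|h_0^{(1)}-f_1\|_R^2-\|f_2\|_R^2\\
&\le1-(b-x)^2-\frac{x^2}{r_2^2t}\le1-\frac{b^2}{1+r_2^2t}.
\end{aligned}
$$
Maximizing over $f$, dividing by $J^*$ and substituting $t=r_1/r_2$, we obtain
$$
r^2\le\frac{(r_1^2+r_2^2t)(1+t)}{(1+r_2^2t)(r_1^2+t)}=\left(\frac{r_1+r_2}{1+r_1r_2}\right)^2 .\qquad∎
$$

The third lemma associates a bounded holomorphic function with each design.

**Lemma 5.3.** *Let $\Omega\subset\mathbb C^p$ be open and let $V:\Omega\to\mathcal P$ be holomorphic, with $V(x)\propto R$ and $V(w_k)\propto T_k^{-1}$ for $1\le k\le K$. For every design, there is a holomorphic function $f$ on $\Omega$ such that*
$$
|f|\le1,\qquad f(w_1)=\dots=f(w_K)=0,\qquad f(x)=\exp(-\operatorname{artanh}r).
$$

**Proof.** If $r=1$, take $f=0$. Otherwise, take $Z'$ from Lemma 5.1. The $\Phi_0$-correlation of $Z$ and $Z'$ is $(1-r^2)^{1/2}<1$, so the columns of $X'=(Z,Z',U)$ are linearly independent.

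The real part of a complex symmetric matrix is its Hermitian part. The identity $M^{-1}+(M^{-1})^*=M^{-1}(M+M^*)(M^{-1})^*$ therefore shows that $\mathcal P$ is closed under inversion. It is also closed under taking principal submatrices, and hence under taking Schur complements.

Consequently, $\mathbb E\{X'^TV(w)^{-1}X'\}\in\mathcal P$. The Schur complement of its $U$ block is a holomorphic $2\times2$ matrix $\Psi(w)\in\mathcal P$. When $V(w)^{-1}=T$ is real, $\Psi(w)$ is the $\Phi_T$-Gram matrix of $(Z,Z')$. In particular, $\Psi_{12}(w_k)=0$.

Define $u>0$ by $\cosh u=1/r$. After rescaling $Z$ and $Z'$, we have
$$
\Psi(x)=\begin{pmatrix}\cosh u&\sinh u\\ \sinh u&\cosh u\end{pmatrix}.
$$
Since $\|(\Psi+I)y\|^2-\|(\Psi-I)y\|^2=4\operatorname{Re}(y^*\Psi y)\ge0$, the matrix $(\Psi-I)(\Psi+I)^{-1}$ is a contraction. Its off-diagonal entry
$$
f=\frac{2\Psi_{12}}{\det(\Psi+I)}
$$
is thus holomorphic, bounded by one, and zero at each $w_k$. Finally, $f(x)=\tanh(u/2)=\{(1-r)/(1+r)\}^{1/2}$, as required. ∎

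The last lemma is used for the lower bound in Theorem 3.2.

**Lemma 5.4.** *Let $N\ge1$, $\Gamma=\{0,1/N,\dots,1\}^p$ and $0<\delta\le(22p^29^p)^{-1}$. If $\sum_{x\in\Gamma}|q_x|=1$, then $F(y)=\sum_{x\in\Gamma}q_x/(1+\delta x^Ty)$ satisfies*
$$
\max_{y\in[-1,1]^p}|F(y)|\ge\tfrac12\alpha^{pN},\qquad \alpha=\frac{\delta}{11\cdot9^p}.
$$

**Proof.** In multi-index notation, let $M_\nu=\sum_xq_xx^\nu$. The coefficient of $y^\nu$ in $F$ is $(-\delta)^{|\nu|}(|\nu|!/\nu!)M_\nu$.

The coefficients of the $i$th Lagrange polynomial for the nodes $0,1/N,\dots,1$ have absolute sum at most $(2N)^N/\{i!(N-i)!\}$. The sum of these bounds over $i$ is $(4N)^N/N!\le11^N$. Recovering each $q_x$ by a tensor product of Lagrange polynomials gives
$$
1\le11^{pN}\max_{\nu\in\{0,\dots,N\}^p}|M_\nu|.
$$
Hence some coefficient of $F$, of total degree at most $pN$, has modulus at least $(\delta/11)^{pN}$.

Let $F_D$ be the Taylor polynomial of $F$ of total degree $D=2pN$. Since $p\delta\le1/2$, we have $|F-F_D|\le(p\delta)^D$ on the cube. By Bernstein's growth inequality, a univariate polynomial of degree $D$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^D\le3^D$ on the unit disc. Applying this in each variable, followed by Cauchy's estimate, shows that every coefficient of $F_D$ is at most $3^{pD}\max_{[-1,1]^p}|F_D|$ in modulus. Therefore
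$$
\max_{[-1,1]^p}|F|\ge\alpha^{pN}-(p^2\delta^2)^{pN}.
$$
The claim follows because $p^2\delta^2\le\alpha/2$. ∎

### 5.2. Proofs of the main results

**Proof of Proposition 2.1.** If $W_k=W$ whenever $a_k\neq0$, then $\sum_ka_kh_k=R^{-1}(Z-UW)$. This vector equals $h_0$ by (2.1), so $r=1$.

Conversely, suppose that $h_0=\sum_kc_kh_k$. Write $h_k=T_kXb_k$ and $h_0=R^{-1}Xb_0$, where $b_k=(1,-W_k^T)^T$ and $W_0=W_{R^{-1}}(Z)$. Linear independence of the entries of $X$ gives $b_{0l}R^{-1}=\sum_kc_kb_{kl}T_k$ for every $l$. The case $l=1$ gives $c_k=a_k$. The remaining cases then give $a_k(W_k-W_0)=0$. ∎

**Proof of Proposition 2.2.** For a design scaled so that $J^*=1$, (2.1) gives $\langle h_j,T_k^{-1}h_k\rangle=\langle h_j,Z\rangle=\langle h_j,h_0\rangle_R$. This is (2.3) for $G_{jk}=\mathbb Eh_jh_k^T$, and the smallest admissible $t$ for this $G$ is $r^2$.

Conversely, let $G\in\mathcal G$. Define $h_0,\dots,h_K$ as the blocks of $G^{1/2}\sigma$, where $\sigma$ is a vector of independent signs. Let $Z=Rh_0$, and let the columns of $U$ be a basis of the span of the vectors $T_k^{-1}h_k-Z$. By (2.3), every $h_j$ is orthogonal to $\mathcal N$. Also, $Z\notin\mathcal N$ because $\langle h_0,Z\rangle=1$. By (2.1), this design has exactly the prescribed $h_0,\dots,h_K$.

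Finally, (2.3) with $j=k$ and Cauchy–Schwarz give
$$
\lambda_{\min}(T_k^{-1})\operatorname{tr}G_{kk}\le\{\lambda_{\max}(R)\operatorname{tr}G_{kk}\}^{1/2}.
$$
Thus the closed set $\mathcal G$ is bounded. Since $t$ may be restricted to $[0,1]$, the minimum is attained. ∎

**Proof of Theorem 2.3.** We have $\operatorname{artanh}\{(r_1+r_2)/(1+r_1r_2)\}=\operatorname{artanh}r_1+\operatorname{artanh}r_2$. Part (a) is trivial if either term on its right side is infinite. Otherwise it follows from Lemma 5.2 by taking infima over the two designs.

For part (b), we may assume that every $\kappa_k>1$. Let $v_+$ and $v_-$ be orthonormal eigenvectors of $R^{1/2}T_kR^{1/2}$ for its largest and smallest eigenvalues $\lambda_+$ and $\lambda_-$. Take the constant covariate $Z=R^{1/2}(v_++\sqrt{\kappa_k}\,v_-)$ and no nuisance covariate. Then
$$
J^*=1+\kappa_k,\qquad\langle h_k,Z\rangle=2\lambda_+,\qquad\|h_k\|_R^2=\lambda_+^2(1+1/\kappa_k).
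$$
Under $\{T_k\}$, this design has $r=2\sqrt{\kappa_k}/(1+\kappa_k)$, that is, $\operatorname{artanh}r=\ell(\sqrt{\kappa_k},1)$. Joining these $K$ designs by $K-1$ applications of Lemma 5.2 gives the required design. Inequality (2.4) follows from $\tanh(-\log B)=(1-B^2)/(1+B^2)$.

For part (c), if no $T_k$ is proportional to $R^{-1}$, then $B>0$ and so $e<1$. If $T_k\propto R^{-1}$, then $h_0\in\mathcal S$ for every design. ∎

**Proof of Theorem 2.4.** Fix a design and take $f$ from Lemma 5.3. By the Schwarz lemma for the half-plane, $f(w)(w+\tau_1)/(w-\tau_1)$ is again holomorphic and bounded by one. Repeating this at the other zeros gives
$$
\exp(-\operatorname{artanh}r)=f(\tau)\le\prod_{k=1}^K\frac{|\tau-\tau_k|}{\tau+\tau_k}.\qquad∎
$$

**Proof of Corollary 2.5.** In part (a), $R_\rho\propto V\{\tau(\rho)\}$, where $V(w)=wP+w^{-1}(I-P)$. This matrix belongs to $\mathcal P$ when $\operatorname{Re}w>0$. Moreover, $\sqrt{\kappa_k}$ is the larger of $\tau(\rho)/\tau(\rho_k)$ and its reciprocal. The bounds of Theorems 2.3(b) and 2.4 therefore coincide, both for $\mathcal T$ and for each single basis.

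In part (b), for complex $|\rho|<1$ and $y\in\mathbb C^m$,
$$
y^*R_\rho y=\frac1{4\pi}\int_{-\pi}^{\pi}\Big|\sum_jy_je^{ij\omega}\Big|^2\left(\frac{1+\rho e^{i\omega}}{1-\rho e^{i\omega}}+\frac{1+\rho e^{-i\omega}}{1-\rho e^{-i\omega}}\right)d\omega .
$$
Both fractions have positive real part, so $R_\rho\in\mathcal P$. Since $\rho\mapsto\tau(\rho)$ maps the unit disc conformally onto the right half-plane, Theorem 2.4 gives the lower bound.

For the limit, fix nonzero $x,y\in\mathbb R^m$ and put $\tau_{xy}(V)=(x^TVx/y^TVy)^{1/2}$. The extreme eigenvalues of $T_kR$ are the extreme values of $v^TRv/v^TT_k^{-1}v$. Hence $\sqrt{\kappa_k}$ is at least $\tau_{xy}(R)/\tau_{xy}(T_k^{-1})$ and at least its reciprocal. Theorem 2.3(b) now gives, for arbitrary $R$ and $\mathcal T$,
$$
\zeta(R,\mathcal T)\le\sum_{k=1}^K\ell\{\tau_{xy}(R),\tau_{xy}(T_k^{-1})\}. \tag{5.1}
$$
Take $x=\mathbf 1$ and $y_j=(-1)^j$. As $m\to\infty$, we have $x^TR_\rho x/m\to\tau(\rho)$ and $y^TR_\rho y/m\to1/\tau(\rho)$. Thus $\tau_{xy}(R_\rho)\to\tau(\rho)$, which completes the proof. ∎

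**Proof of Theorem 3.1.** In part (a), choose $x$ and $y$ to maximize and minimize $v^TR_2v/v^TR_1v$. Then $\tau_{xy}(R_2)\ge L\tau_{xy}(R_1)$. By connectedness, $\tau_{xy}(R)/\tau_{xy}(R_1)$ takes every value in $[1,L]$ on $\mathcal R$. Given any bases, put $t_k=\tau_{xy}(T_k^{-1})/\tau_{xy}(R_1)$. By (5.1) and the definition of $\Delta_K$, some $R\in\mathcal R$ has $\zeta(R,\mathcal T)\le-\frac12\log\Delta_K(L)$. This is equivalent to $e(R,\mathcal T)\le E_K(L)$.

In parts (b) and (c), Corollary 2.5 shows that the stated bases give $\zeta\ge-\frac12\log\Delta_K(L)$ throughout $\mathcal R$. For equal correlation, $\kappa(R_{\rho_-}^{-1}R_{\rho_+})=L^2$, so part (a) gives equality. For AR(1), the test vectors in the preceding proof give $\liminf_m\kappa(R_{\rho_-}^{-1}R_{\rho_+})\ge L^2$. The limit then follows from part (a), because $E_K$ is continuous by (3.1). ∎

**Proof of Theorem 3.2.** We begin with the upper bound on the loss. Each point of $\mathcal A$ is the center of a complex polydisc on which $R(\cdot)$ is holomorphic with values in $\mathcal P$. Finitely many concentric real cubes of half the radius, say $M$, cover $\mathcal A$.

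Rescale one of these polydiscs to the unit polydisc. Choose distinct nodes $a_1,\dots,a_N\in[-1/2,1/2]$, and include the $N^p$ bases $R(a)^{-1}$ with $a\in\{a_1,\dots,a_N\}^p$. Let the true parameter be $x\in[-1/2,1/2]^p$, and let $f$ be given by Lemma 5.3 for these bases. Put $b(w)=\prod_i(w-a_i)/(1-a_iw)$, so that $|b(x_j)|\le(4/5)^N$. For $1/2<\varrho<1$,
$$
\frac1{(2\pi i)^p}\oint_{|w_1|=\varrho}\cdots\oint_{|w_p|=\varrho}f(w)\prod_{j=1}^p\frac{1-b(x_j)/b(w_j)}{w_j-x_j}\,dw=0 .
$$
Indeed, each factor has only simple poles in the disc, located at nodes, and $f$ vanishes on the grid.

Now expand the product of the numerators. The term containing no $b$ equals $f(x)$. In every other term, apply Cauchy's formula in the variables that carry no $b$, and bound the remaining integrals directly. Since $|b(w_j)|\to1$ uniformly as $\varrho\to1$, we obtain
$$
\exp(-\operatorname{artanh}r)=f(x)\le\{1+2(4/5)^N\}^p-1\le3^p(4/5)^N .
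$$
We use these bases for all $M$ polydiscs, with $N=\lfloor(K/M)^{1/p}\rfloor$. The upper bound follows from $1-r^2\le4\exp(-2\operatorname{artanh}r)$.

We turn to the lower bound. By the inverse function theorem, there are $p$ off-diagonal positions $(j_i,l_i)$, a point $y^0$ and $\eta>0$ such that the vectors
$$
y(R)=\big((R_{j_il_i}-y_i^0)/\eta\big)_{i\le p},\qquad R\in\mathcal R,
$$
cover $[-1,1]^p$. Let $D_i$ be the matrix with $1/2$ in positions $(j_i,l_i)$ and $(l_i,j_i)$, and zeros elsewhere. For $x\in[0,1]^p$, put
$$
\Xi_x=\frac Im+\frac\delta\eta\sum_{i=1}^px_i\Big(D_i-\frac{y_i^0}mI\Big).
$$
Fix $\delta>0$ small enough that Lemma 5.4 applies and every $\Xi_x$ is positive definite. Since $\operatorname{tr}R=m$, we have $\operatorname{tr}(\Xi_xR)=1+\delta x^Ty(R)$.

Let $N=\lceil K^{1/p}\rceil$, and let $\Gamma$ be the grid of Lemma 5.4. For $x\in\Gamma$, let $\sigma_x$ be independent vectors of $m$ independent signs, and define
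$$
\mathcal H_x=\{Q\sigma_x:Q\in\mathbb R^{m\times m}\},\qquad\xi_x=\Xi_x^{1/2}\sigma_x,\qquad z_x=\xi_x/\operatorname{tr}\Xi_x .
$$
Let $\mathcal N$ be the sum over $x$ of the orthogonal complements of $\xi_x$ in $\mathcal H_x$. By (2.1), $h_T(z_x)=\xi_x/\operatorname{tr}(\Xi_xT^{-1})$. Hence $Z=\sum_xz_x\notin\mathcal N$ and $Z'=\sum_xq_xz_x$ satisfy
$$
\Phi_T(Z,Z')=\sum_{x\in\Gamma}\frac{q_x}{\operatorname{tr}(\Xi_xT^{-1})}.
$$
Let any $K$ bases be given. Since $|\Gamma|>K$, we can choose $q$ with $\sum_x|q_x|=1$ so that this expression vanishes at all of them.

For $y(R)\in[-1,1]^p$, we have $\Phi_0(Z,Z')=F\{y(R)\}$, $\Phi_0(Z,Z)\le2(N+1)^p$ and $\Phi_0(Z',Z')\le2$. By Lemmas 5.1 and 5.4, some $R\in\mathcal R$ satisfies
$$
1-e(R,\mathcal T)\ge\frac{\alpha^{2pN}}{16(N+1)^p}\ge\exp(-c'K^{1/p}),
$$
where $c'$ does not depend on the bases. ∎

**Proof of Theorem 3.4.** The vectors $h_{ik}=T_k(Z_i-U_iW_k)$ are bounded. By Hölder's inequality, $\max_i\|\widehat h_{ik}-h_{ik}\|_2$ and $\max_i\|\widehat\epsilon_i-\epsilon_i\|_2$ are $O_{\mathbb P}(\delta_n)$. Together with Chebyshev's inequality, this gives
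$$
\|\widehat{\mathbf g}-\mathbf g\|_2+\|\widehat{\mathbf C}-\mathbf C\|_2=O_{\mathbb P}(\eta_n).
$$
Let $\bar\xi_k=n^{-1}\sum_ih_{ik}^T\epsilon_i$. Then
$$
\widehat{\mathbf S}_k-\widehat{\mathbf g}_k\theta^*-\bar\xi_k=-(\widehat W_k-W_k)^T\frac1n\sum_iU_i^TT_k\epsilon_i-(\widehat\gamma-\gamma^*)^T\frac1n\sum_iU_i^T\widehat h_{ik}.
$$
The first average has maximum norm $O_{\mathbb P}(\sqrt{\log d/n})$ by Bernstein's inequality. The second has maximum norm at most $\lambda'/2$ by the optimality conditions for $\widehat W_k$. Therefore $\sqrt n(\widehat{\mathbf S}-\widehat{\mathbf g}\theta^*)=\sqrt n\,\bar\xi+O_{\mathbb P}(\eta_n)$.

Put $a=(\mathbf C+\omega_nI)^{-1}\mathbf g$ and
$$
j_n=a^T\mathbf g=a^T\mathbf Ca+\omega_n\|a\|_2^2=\max_b\{2b^T\mathbf g-b^T(\mathbf C+\omega_nI)b\}.
$$
Assumption 3.3 implies that $J^*$, $\mathbf g_1$ and $\mathbf C_{11}$ are bounded away from zero and infinity. Since $\mathbf g_1^2/(\mathbf C_{11}+\omega_n)\le j_n\le J^*$, we have $j_n\asymp1$ and $\|a\|_2=O(\omega_n^{-1/2})$. Cauchy–Schwarz gives $j_n^2\le J^*a^T\mathbf Ca$, so $a^T\mathbf Ca\asymp1$. Define $\sigma_n^2=a^T\mathbf Ca/j_n^2$, which is at most $1/j_n$.

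Next,
$$
\widehat a-a=(\widehat{\mathbf C}+\omega_nI)^{-1}\{\widehat{\mathbf g}-\mathbf g-(\widehat{\mathbf C}-\mathbf C)a\}=O_{\mathbb P}(\eta_n\omega_n^{-3/2})=o_{\mathbb P}(1).
$$
Because $\|\mathbf C\|_2$ and $\|\mathbf C^{1/2}a\|_2$ are bounded, it follows that $\widehat a^T\widehat{\mathbf g}=j_n+o_{\mathbb P}(1)$ and $\widehat a^T\widehat{\mathbf C}\widehat a=a^T\mathbf Ca+o_{\mathbb P}(1)$. Thus $\widehat\sigma/\sigma_n\to1$ in probability, and
$$
\sqrt n(\widetilde\theta-\theta^*)=\sqrt n\,a^T\bar\xi/j_n+o_{\mathbb P}(1).
$$
The leading term has variance $\sigma_n^2$ and third-moment Lyapunov ratio $O(n^{-1/2}\omega_n^{-3/2})=o(1)$. This proves asymptotic normality.

By Proposition 2.2, every subsequence has a further subsequence along which $(\mathbf g,\mathbf C)/J^*$ converges to $(\mathbf g(G),\mathbf C(G))$ for some $G\in\mathcal G$. Along it, for every fixed $b$,
$$
\liminf j_n/J^*\ge2b^T\mathbf g(G)-b^T\mathbf C(G)b .
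$$
The supremum of the right side over $b$ is at least $e(R,\mathcal T)$, again by Proposition 2.2. Since $\sigma_n^{-2}\ge j_n$, the proof is complete. ∎

**Proof of Proposition 3.5.** Let $\Pi$, $J^*$ and $r$ be computed with $R$, and take $h=\Pi h_0/r^2\in\mathcal S$. Then $\langle h,Z\rangle=J^*=\langle h_0,Z\rangle$, and
$$
\|h-h_0\|_R^2=(r^{-2}-1)\|h_0\|_R^2\le\frac{\|h_0\|_R^2}{\sinh^2\zeta(R,\mathcal T)}.
$$
The norm $\{\mathbb E\,f^T\Sigma(X)f\}^{1/2}$ lies between $\sqrt{c_1}\|f\|_R$ and $\sqrt{c_2}\|f\|_R$. The triangle inequality in this norm gives the result. ∎

## References

Akhiezer, N. I. (1990). *Elements of the Theory of Elliptic Functions*. Amer. Math. Soc., Providence, RI.

Babuška, I., Nobile, F. and Tempone, R. (2007). A stochastic collocation method for elliptic partial differential equations with random input data. *SIAM J. Numer. Anal.* **45** 1005–1034.

Beckermann, B. (2011). An error analysis for rational Galerkin projection applied to the Sylvester equation. *SIAM J. Numer. Anal.* **49** 2430–2450.

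Beckermann, B. and Reichel, L. (2009). Error estimates and evaluation of matrix functions via the Faber transform. *SIAM J. Numer. Anal.* **47** 3849–3883.

Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* **38** 1227–1248.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika* **62** 121–128.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34** 305–334.

Darlington, S. (1939). Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics. *J. Math. and Phys.* **18** 257–353.

Drori, Y. and Teboulle, M. (2014). Performance of first-order methods for smooth convex minimization: A novel approach. *Math. Program.* **145** 451–482.

Druskin, V., Knizhnerman, L. and Zaslavsky, M. (2009). Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts. *SIAM J. Sci. Comput.* **31** 3760–3780.

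Fang, E. X., Ning, Y. and Li, R. (2020). Test of significance for high-dimensional longitudinal data. *Ann. Statist.* **48** 2622–2645.

Knott, M. (1975). On the minimum efficiency of least squares. *Biometrika* **62** 129–132.

Liang, K. Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73** 13–22.

Maday, Y., Patera, A. T. and Turinici, G. (2002). A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations. *J. Sci. Comput.* **17** 437–446.

Milton, G. W. (2002). *The Theory of Composites*. Cambridge Univ. Press, Cambridge.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* **45** 158–195.

Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika* **87** 823–836.

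Watson, G. S. (1955). Serial correlation in regression analysis. I. *Biometrika* **42** 327–341.

Xia, L. and Shojaie, A. (2022). Statistical inference for high-dimensional generalized estimating equations. arXiv:2207.11686.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. *J. R. Stat. Soc. Ser. B* **86** 1286–1311.

Zhou, J. and Zhang, Z. (2026). Oracle power with a learned covariance in high dimensions. arXiv:2604.05055.
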